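\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hc}{\mathcal H}
\newcommand{\cb}{\overline c}
\newcommand{\rb}{\overline r}

\begin{document}

\title{Optimal Dividends and Excess-of-Loss Reinsurance for Two Collaborating Business Lines: A Short Proof in the Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the dividend problem that Boonen and Dela Vega solved for an insurer with two business lines. The reserves follow a diffusion approximation with independent noises, claim sizes have finite variance, reinsurance is cheap, and transfers between the lines are free. Their solution consists of five separately derived cases. We obtain all five from one construction, in which the aggregate reserve is an explicit integral of the risk tolerance of the value function. Smoothness, concavity and monotone retention levels are then immediate, and one differentiation verifies the Hamilton--Jacobi--Bellman equation. No smooth-fit system is solved. We recover the threshold strategy for bounded dividend rates, the barrier strategy for unbounded rates, the optimality of pure excess-of-loss reinsurance, and the closed forms and parameter conditions of each case. We also show that the optimal feedback rules define an admissible strategy.
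\end{abstract}

\noindent\textbf{Keywords}: dividend control, excess-of-loss reinsurance, collaborating lines, risk tolerance, verification.

\section{Introduction}

Since \citet{definetti}, an insurer has often been valued by the expected discounted dividends that it can pay before ruin. For one line with diffusion reserves, the joint choice of dividends and reinsurance was determined by \citet{HT} for proportional contracts and by \citet{AHT} for excess-of-loss contracts. In both models, a cap on the dividend rate leads to a threshold strategy, and removing the cap leads to a barrier strategy.

With two lines, one line can rescue the other. \citet{AAM} study this form of collaboration for compound Poisson reserves, and \citet{GSZ} study it for diffusions. \citet{BDZ} add proportional reinsurance under bounded dividend rates, while \citet{BDG} treat proportional reinsurance with unbounded rates and model uncertainty.

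Our subject is the solution of \citet{BD}, cited below as BD, in which each line may combine proportional and excess-of-loss cover. Their main result is stated as Theorems 4.2--4.4 for bounded rates and Theorems 5.1--5.2 for unbounded rates. Each case begins with a conjectured ordering of the dividend thresholds and of the level at which reinsurance ends. The Hamilton--Jacobi--Bellman (HJB) equation is solved between these levels, the pieces are joined by smooth fit, and the ordering is confirmed by inequalities among the constants. This takes five derivations and eighteen lemmas. We know of no other proof.

We work with the risk tolerance $\rho=-g'/g''$ of the value function $g$. Several ingredients are borrowed. The reduction of the HJB equation to a separable equation for the retention level is due to \citet{AHT}, and BD use it too. Equations for the risk tolerance are also familiar in portfolio theory, where they go back to Black \citep[see][]{KZ}. Claim-by-claim maximization over contracts appears in \citet{GXZ}, and an equivalent inequality is in Remark 3.3 of BD. Finally, versions of our functions $\Phi$ and $I$ occur in Section 7 of BD, each within the proof of one case.

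What is new is the observation that these two functions settle every case at once. They determine the values of $\rho$ at the two dividend thresholds before any reserve level is known. The level at which reinsurance ends plays no part in the construction and is read off afterwards. The contributions are as follows.
\begin{enumerate}
\item We solve the bounded-rate problem by one formula, valid for all parameters of the model (Theorem \ref{thm:bdd}). The construction needs one elementary lemma and about a page. The same computation gives the unbounded-rate solution (Theorem \ref{thm:ubdd}).
\item We show that the three bounded-rate cases of BD are the three positions of a number relative to an interval. This yields their conditions and closed forms (Theorem \ref{thm:cases} and Section \ref{sec:dictionary}).
\item We prove that the optimally controlled reserve process exists, which BD take for granted (Proposition \ref{prop:exist}).
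\end{enumerate}
No result of BD is used in the proofs. The outside tools are standard theorems of stochastic calculus.

Section \ref{sec:model} recalls the model, and Section \ref{sec:xl} optimizes over reinsurance contracts. Sections \ref{sec:bdd} and \ref{sec:ubdd} state the results, Section \ref{sec:num} illustrates them, and Section \ref{sec:proof} proves them. Section \ref{sec:concl} closes the paper. The probabilistic arguments are in the two appendices.

\section{Model}\label{sec:model}

Let $W_1,W_2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions. Line $i\in\{1,2\}$ has unit claim intensity and a safety loading $\kappa_i>0$, which the reinsurer also charges. Its generic claim $Y_i\ge0$ satisfies $0<\E[Y_i^2]<\infty$ and has essential supremum $M_i\in(0,\infty]$. Write
\[
\mu_i(s):=\E[Y_i\wedge s],\qquad \sigma_i^2(s):=\E[(Y_i\wedge s)^2],\qquad s\in[0,\infty].
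\]
Line $i$ retains $\theta_iY_i\wedge\pi_i$ of a claim, pays cumulative dividends $C_i$, and receives cumulative transfers $L_i$ from the other line. Starting from $X_i(0-)=x_i\ge0$, its reserve follows
\[
dX_i=\kappa_i\theta_i\mu_i(\pi_i/\theta_i)\,dt+\theta_i\sigma_i(\pi_i/\theta_i)\,dW_i-dC_i+dL_i-dL_{3-i}.
\]
The transfers cancel in the aggregate reserve $X:=X_1+X_2$.

\begin{definition}
A progressively measurable strategy $u=(\theta_i,\pi_i,C_i,L_i)_{i=1,2}$ is \emph{admissible} if:
\begin{enumerate}
\item[(i)] $\theta_i\in(0,1]$ and $\pi_i\in[0,M_i]$;
\item[(ii)] $C_i$ and $L_i$ are nondecreasing, right-continuous and zero at time $0-$;
\item[(iii)] no jump takes $(X_1,X_2)$ out of $[0,\infty)^2$, and $L_1,L_2$ never increase together.
\end{enumerate}
With \emph{bounded rates}, we also require $dC_i=c_i\,dt$ with $c_i\in[0,\cb_i]$, for given $\cb_1,\cb_2\in(0,\infty)$.
\end{definition}

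Let $\tau:=\inf\{t\ge0:X_1(t)\wedge X_2(t)<0\}$. Given $\delta>0$ and $a\in(0,1)$, the value function is the supremum $V(x_1,x_2)$ over admissible strategies of
\[
J(x_1,x_2;u):=\E[U(\tau)],\qquad U(t):=\int_{[0,t]}e^{-\delta s}\big(a\,dC_1(s)+(1-a)\,dC_2(s)\big).
\]
We label the lines so that $a\le\frac12$. These assumptions are in force throughout.

\section{The Advantage of Pure Excess-of-Loss Reinsurance}\label{sec:xl}

Define
\begin{align*}
\Hc(p,q)&:=\sup_{\theta_i\in(0,1],\ \pi_i\in[0,M_i]}\ \sum_{i=1}^2\E\Big[\kappa_i(\theta_iY_i\wedge\pi_i)\,p+\tfrac12(\theta_iY_i\wedge\pi_i)^2q\Big],\\
R(p)&:=\max_{c_i\in[0,\cb_i]}\big\{c_1(a-p)+c_2(1-a-p)\big\}=\cb_1(a-p)^++\cb_2(1-a-p)^+.
\end{align*}
For a function $g(x_1+x_2)$, the transfer terms $\pm(\partial_{x_1}-\partial_{x_2})g$ of the two-dimensional HJB equations vanish. What remains, on $(0,\infty)$, is
\begin{align}
\Hc(g',g'')+R(g')-\delta g&=0&&\text{for bounded rates},\label{eq:B}\\
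\max\big\{\Hc(g',g'')-\delta g,\ 1-a-g'\big\}&=0&&\text{for unbounded rates}.\label{eq:U}
\end{align}
For $r\in(0,\infty]$, with $1/\infty=0$, put
\[
m(r):=\sum_{i=1}^2\kappa_i\mu_i(\kappa_ir),\qquad v(r):=\sum_{i=1}^2\sigma_i^2(\kappa_ir),\qquad h(r):=m(r)-\frac{v(r)}{2r},
\]
and let $N_1:=m(\infty)$ and $N_2:=v(\infty)$.

\begin{lemma}\label{lem:h}
For $p>0$ and $r\in(0,\infty]$, we have $\Hc(p,-p/r)=p\,h(r)$, and the supremum is attained at $\theta_i=1$, $\pi_i=M_i\wedge\kappa_ir$. Moreover,
\[
h(r)=\int_0^r\frac{v(s)}{2s^2}\,ds,
\]
and the integrand is continuous, positive, nonincreasing and at most $\frac12(\kappa_1^2+\kappa_2^2)$.
\end{lemma}

\begin{proof}
On $[0,y]$, the function $z\mapsto\kappa_iz-z^2/(2r)$ is largest at $z=y\wedge\kappa_ir$. Its maximum is $\kappa_i^2r/2$ if $\kappa_ir\le y$, and $\kappa_iy-y^2/(2r)$ otherwise. In both cases this equals $\frac12\int_0^r(\kappa_i\wedge y/s)^2ds$. Set $y=Y_i$, take expectations and sum over $i$. The properties of the integrand follow from $v(s)/s^2=\sum_i\E[(\kappa_i\wedge Y_i/s)^2]$.
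\end{proof}

Consequently,
\begin{equation}\label{eq:Phi}
\Phi(r):=h(r)+\delta r\quad\text{satisfies}\quad \Phi(0+)=0,\qquad \delta<\Phi'\le\beta:=\delta+\tfrac12(\kappa_1^2+\kappa_2^2).
\end{equation}
In particular, $\Phi$ is an increasing bijection of $(0,\infty)$.

The next theorem is proved in Appendix \ref{app:ver}. It covers all $\theta_i\in(0,1]$, so proportional reinsurance does not have to be eliminated beforehand.

\begin{theorem}[Verification]\label{thm:ver}
Let $g\in C([0,\infty))\cap C^2((0,\infty))$ be increasing and concave with $g(0)=0$, and let it solve \eqref{eq:B} or \eqref{eq:U}, according to the problem considered. Then $J(x_1,x_2;u)\le g(x_1+x_2)$ for every admissible $u$. Equality holds under the following conditions:
\begin{enumerate}
\item[(i)] $\tau=\infty$, $X$ is positive and has no jumps after time $0$, and $g(X)$ is bounded;
\item[(ii)] the reinsurance controls attain $\Hc(g'(X),g''(X))$;
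\item[(iii)] with bounded rates, $(c_1,c_2)$ attains $R(g'(X))$; with unbounded rates, $\Hc(g',g'')=\delta g$ along $X$, $C_1=0$, and $g'=1-a$ at all aggregate levels at which, or across which, dividends are paid.
\end{enumerate}
\end{theorem}

\section{Bounded Dividend Rates}\label{sec:bdd}

We first explain where the solution comes from. With $\rho=-g'/g''$, Lemma \ref{lem:h} turns \eqref{eq:B} into
\begin{equation}\label{eq:first}
\delta g=g'\,h(\rho)+R(g').
\end{equation}
Differentiating formally, and writing $D=-R'(g')$ for the total dividend rate, gives
\begin{equation}\label{eq:ode}
\rho\,h'(\rho)\,\rho'=\Phi(\rho)-D.
\end{equation}
Where both lines pay dividends, we take the constant solution. Elsewhere we separate variables. Accordingly, define
\[
r_0:=\Phi^{-1}(\cb_2),\qquad r_2:=\Phi^{-1}(\cb_1+\cb_2),\qquad I(r):=\int_r^{r_2}\frac{h'(s)}{\Phi(s)-\cb_2}\,ds\quad(r>r_0).
\]

\begin{theorem}\label{thm:bdd}
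Suppose that the dividend rates are bounded.
\begin{enumerate}
\item The equation $I(r_1)=\ln\frac{1-a}{a}$ has a unique solution. It lies in $(r_0,r_2]$, and $r_1=r_2$ exactly when $a=\frac12$. The function
\begin{equation}\label{eq:xi}
\xi(r):=\int_0^r\frac{s\,h'(s)}{\Phi(s)-\cb_2\one_{\{s>r_1\}}}\,ds,\qquad 0\le r\le r_2,
\end{equation}
is finite, continuous and strictly increasing.

\item Put $u_1:=\xi(r_1)$, $u_2:=\xi(r_2)$ and $\rho(x):=\xi^{-1}(x\wedge u_2)$. Then
\begin{equation}\label{eq:g}
g(x):=(1-a)\int_0^x\exp\Big(\int_z^{u_1}\frac{dy}{\rho(y)}\Big)dz
\end{equation}
is a bounded, increasing, strictly concave $C^2$ solution of \eqref{eq:B} on $(0,\infty)$, with $g'(u_1)=1-a$ and $g'(u_2)=a$. We have $V(x_1,x_2)=g(x_1+x_2)$, and
\begin{equation}\label{eq:tail}
g(x)=\frac{a\cb_1+(1-a)\cb_2}{\delta}-a\,r_2\,e^{-(x-u_2)/r_2},\qquad x\ge u_2.
\end{equation}

\item For $x_1+x_2>0$, the feedback controls
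\[
\theta_i=1,\qquad \pi_i=M_i\wedge\kappa_i\rho(X),\qquad c_1=\cb_1\one_{\{X\ge u_2\}},\qquad c_2=\cb_2\one_{\{X\ge u_1\}}
\]
are optimal, together with any admissible transfers that keep both reserves nonnegative.
\end{enumerate}
\end{theorem}

The retention levels are therefore nondecreasing in the aggregate reserve. Line $i$ stops buying reinsurance at $\xi(M_i/\kappa_i)$ if $M_i/\kappa_i\le r_2$, and never stops otherwise. Both lines have stopped from the level $w_0$ onward, where
\[
\rb:=\max\Big\{\frac{M_1}{\kappa_1},\frac{M_2}{\kappa_2}\Big\},\qquad
w_0:=\begin{cases}\xi(\rb)&\text{if }\rb\le r_2,\\ \infty&\text{otherwise.}\end{cases}
\]

Above $w_0$ the integrals are elementary. Let $(d_2,d_3,d_4):=(0,\cb_2,\cb_1+\cb_2)$, indexed to match BD, and let $\gamma_{j-}<0<\gamma_{j+}$ be the roots of
\[
Q_j(\gamma):=\tfrac12N_2\gamma^2+(N_1-d_j)\gamma-\delta.
\]
Define
\begin{gather*}
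A_{j+}(r):=\frac{-1/r-\gamma_{j-}}{\gamma_{j+}-\gamma_{j-}},\qquad
A_{j-}(r):=\frac{\gamma_{j+}+1/r}{\gamma_{j+}-\gamma_{j-}},\qquad
\ell_j(r):=\frac{\ln\big(A_{j+}(r)/A_{j-}(r)\big)}{\gamma_{j+}-\gamma_{j-}},\\
E_j(t;r):=\sum_\pm A_{j\pm}(r)e^{\gamma_{j\pm}t},\qquad
P_j(t;r):=\sum_\pm\frac{A_{j\pm}(r)}{\gamma_{j\pm}}e^{\gamma_{j\pm}t},
\end{gather*}
where $\ell_j(r)$ requires $A_{j+}(r)>0$. Thus $\partial_tP_j=E_j$, $E_j(0;r)=1$ and $\partial_tE_j(0;r)=-1/r$. The cases in BD are separated by two conditions, the second of which is considered only when the first holds:
\begin{align}
&\rb<\infty\quad\text{and}\quad\cb_1+\cb_2\ge N_1-\frac{N_2}{2\rb}+\delta\rb;\tag{C1}\label{C1}\\
&\gamma_{3-}+1/\rb<0\quad\text{and}\quad K_{2+}:=a\,E_3\big(\ell_3(\rb)-\ell_3(r_2);r_2\big)\le1-a.\tag{C2}\label{C2}
\end{align}

\begin{theorem}\label{thm:cases}
Suppose that the dividend rates are bounded. Under \eqref{C1}, $r_2=-1/\gamma_{4-}$.
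\begin{enumerate}
\item[(a)] If \eqref{C1} holds and \eqref{C2} fails, then $\rb<r_1$ and $w_0<u_1\le u_2$. Moreover,
\[
u_1-w_0=\ell_2(r_1)-\ell_2(\rb),\qquad u_2-u_1=\ell_3(r_2)-\ell_3(r_1),
\]
\[
g(x)=\begin{cases}(1-a)\,P_2(x-w_0;\rb)/E_2(u_1-w_0;\rb),&w_0\le x\le u_1,\\
(1-a)\big[P_3(x-u_1;r_1)+\cb_2/\delta\big],&u_1\le x\le u_2.\end{cases}
\]
\item[(b)] If \eqref{C1} and \eqref{C2} hold, then $r_1\le\rb\le r_2$ and $u_1\le w_0\le u_2$. We have $g'(w_0)=K_{2+}$, so $u_1=w_0$ exactly when $K_{2+}=1-a$. Moreover, $u_2-w_0=\ell_3(r_2)-\ell_3(\rb)$ and
\[
g(x)=a\,P_3(x-u_2;r_2)+(1-a)\cb_2/\delta,\qquad w_0\le x\le u_2.
\]
\item[(c)] If \eqref{C1} fails, then $r_2<\rb$ and $u_1\le u_2<w_0=\infty$.
\end{enumerate}
\end{theorem}

\section{Unbounded Dividend Rates}\label{sec:ubdd}

Without a cap on the rates, the same formulas apply with $r_1=r_2=\infty$.

\begin{theorem}\label{thm:ubdd}
Suppose that the dividend rates are unbounded, and let $\xi(r):=\int_0^r s\,h'(s)/\Phi(s)\,ds$.
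\begin{enumerate}
\item The barrier $u_1:=\xi(\infty)$ is finite. Put $\rho:=\xi^{-1}$ on $[0,u_1)$ and $\rho:=\infty$ on $[u_1,\infty)$. Then \eqref{eq:g} defines an increasing, concave $C^2$ solution of \eqref{eq:U} on $(0,\infty)$, and $V(x_1,x_2)=g(x_1+x_2)$. For $x\ge u_1$, we have $g(x)=(1-a)(x-u_1+N_1/\delta)$.

\item For $x_1+x_2>0$, it is optimal to take $\theta_i=1$, $\pi_i=M_i\wedge\kappa_i\rho(X)$ and $C_1=0$, and to let Line 2 pay the minimal dividends that keep $X\le u_1$. Any admissible transfers that keep both reserves nonnegative may be used.

\item If $\rb<\infty$, reinsurance ends at $w_0:=\xi(\rb)<u_1$. In this case,
\[
u_1-w_0=\frac{1}{\gamma_{2+}-\gamma_{2-}}\ln\frac{\gamma_{2-}(1+\gamma_{2+}\rb)}{\gamma_{2+}(1+\gamma_{2-}\rb)},
\]
and $g(x)=(1-a)P_2(x-u_1;\infty)$ on $[w_0,u_1]$. If $\rb=\infty$, some line buys reinsurance at every level below $u_1$, and we write $w_0=\infty$.
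\end{enumerate}
\end{theorem}

The following result, proved in Appendix \ref{app:exist}, shows that the strategies of both sections can be carried out.

\begin{proposition}\label{prop:exist}
Let $x_1+x_2>0$. Under the feedback rules of Theorem \ref{thm:bdd} or Theorem \ref{thm:ubdd}, the equation for $X$ has a unique strong solution. This solution is positive at all times and has no jumps after time $0$. Admissible transfers that keep both reserves nonnegative are obtained by splitting $X$ equally between the lines at time $0$ and whenever one reserve reaches zero.
\end{proposition}

Optimal transfers are not unique. BD describe other rules in their Theorems 4.5 and 5.3, and justify them by the same criterion of keeping both reserves nonnegative.

\section{Numerical Examples}\label{sec:num}

We use the parameters of Section 6 of BD: $\kappa_1=4$, $\kappa_2=2$, $\delta=0.5$, $a=0.3$, and claims uniform on $[0,1]$ and $[0,1.5]$. Then $\rb=\frac34$ and
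\[
\Phi(r)=\frac{21}{2}r-\frac{104}{9}r^2\quad\big(r\le\tfrac14\big),\qquad
\Phi(r)=\frac72-\frac{13}{24r}+\frac r2\quad\big(r\ge\tfrac34\big).
\]
Condition \eqref{C1} reads $\cb_1+\cb_2\ge227/72$. The three pairs of caps considered in BD give the following rounded values.
\begin{center}
\begin{tabular}{cccc}
\hline
$(\cb_1,\cb_2)$&$r_2$&$K_{2+}$&Case of Theorem \ref{thm:cases}\\
\hline
$(3,3)$&$5.208$&$0.93$&(a)\\
$(3,1)$&$1.655$&$0.35$&(b)\\
$(1,0.5)$&$0.178$&--&(c)\\
\hline
\end{tabular}
\end{center}
In the second row, $u_2-w_0\approx0.17$. In the third, the retention level of Line 1 stops at $\kappa_1r_2\approx0.71$. These values and the three orderings agree with BD.

\section{Proof of Main Results}\label{sec:proof}

Sections \ref{sec:pbdd} and \ref{sec:pubdd} solve the control problems. Sections \ref{sec:pcases} and \ref{sec:dictionary} only evaluate integrals and translate notation.

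\subsection{Proof of Theorem \ref{thm:bdd}}\label{sec:pbdd}

\subsubsection*{Constructing the thresholds}

The function $I$ is continuous and strictly decreasing, with $I(r_2)=0$. On $(r_0,r_2]$ its integrand is at least $h'(r_2)/(\beta(s-r_0))$, by Lemma \ref{lem:h} and \eqref{eq:Phi}. Hence $I(r_0+)=\infty$. Since $\ln\frac{1-a}{a}\ge0$, the claims about $r_1$ follow. The integrand in \eqref{eq:xi} is positive. It is at most $h'/\delta$ on $(0,r_1]$ and is bounded on $(r_1,r_2]$. This proves part 1.

Let $D:=\cb_2\one_{[u_1,\infty)}+\cb_1\one_{[u_2,\infty)}$. Then $\rho$ satisfies \eqref{eq:ode} on $(0,\infty)\setminus\{u_1,u_2\}$. Below $u_2$ this is the rule for differentiating an inverse function, and above $u_2$ both sides are zero. Define
\[
p(x):=(1-a)\exp\Big(\int_x^{u_1}\frac{dy}{\rho(y)}\Big),\qquad x>0.
\]
As $1/\rho$ is continuous, $p$ is $C^1$ with $p'=-p/\rho<0$. Clearly $p(u_1)=1-a$, and the substitution $y=\xi(s)$ gives $p(u_2)=(1-a)e^{-I(r_1)}=a$. Therefore $R'(p)=-D$ away from $u_1$ and $u_2$.

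\subsubsection*{Checking the HJB equation}

Consider the continuous function $f:=\big(p\,h(\rho)+R(p)\big)/\delta$. Away from $u_1$ and $u_2$, equation \eqref{eq:ode} gives
\begin{equation}\label{eq:key}
\delta f'=p'\big(h(\rho)-D\big)+p\,h'(\rho)\rho'
=\frac p\rho\Big(D-h(\rho)+\Phi(\rho)-D\Big)=\delta p.
\end{equation}
Thus $f$ is a primitive of $p$ on $(0,\infty)$. For $x<u_1$, we have $R(p)=0$, and the bound $\Phi(s)\le\beta s$ gives $x=\xi(\rho(x))\ge h(\rho(x))/\beta$. Hence
\begin{equation}\label{eq:zero}
\frac{f'(x)}{f(x)}=\frac{\delta}{h(\rho(x))}\ge\frac{\delta}{\beta x},
\qquad\text{so that}\qquad 0<f(x)\le f(u_1)\Big(\frac{x}{u_1}\Big)^{\delta/\beta}.
\end{equation}
It follows that $f(0+)=0$. The integral \eqref{eq:g} therefore converges, and $g=f$.

Now $g'=p>0$ and $g''=-p/\rho<0$ are continuous. The identity $g=f$ is \eqref{eq:first}, which is \eqref{eq:B} by Lemma \ref{lem:h}. For $x\ge u_2$, we have $h(\rho)=\cb_1+\cb_2-\delta r_2$ and $p(x)=ae^{-(x-u_2)/r_2}$, so the same identity gives \eqref{eq:tail}. In particular, $g$ is bounded.

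Theorem \ref{thm:ver} yields $V(x_1,x_2)\le g(x_1+x_2)$, which settles the case $x_1+x_2=0$. Otherwise, the strategy in part 3 satisfies condition (i) of that theorem by Proposition \ref{prop:exist}, and condition (ii) by Lemma \ref{lem:h}. It satisfies (iii) because $p$ decreases through $1-a$ at $u_1$ and through $a$ at $u_2$. So it attains the bound. \qed

\subsection{Proof of Theorem \ref{thm:ubdd}, Parts 1 and 2}\label{sec:pubdd}

Since $\xi'\le h'/\delta$, we have $u_1\le h(\infty)/\delta=N_1/\delta$. The function $1/\rho$ is continuous and nonnegative on $(0,\infty)$. Hence $p$, defined as above, is $C^1$ and nonincreasing, and it equals $1-a$ on $[u_1,\infty)$.

On $(0,u_1)$, the computations \eqref{eq:key} and \eqref{eq:zero} hold with $D=0$ and $R=0$. They show that $g$ is finite and that $\delta g=p\,h(\rho)=\Hc(g',g'')$ there. By continuity, this also holds at $u_1$, where it reads $\delta g(u_1)=(1-a)N_1$. For $x\ge u_1$, we obtain the stated linear formula and $\Hc(g',g'')=(1-a)N_1\le\delta g$. This proves \eqref{eq:U}. The barrier strategy keeps $X$ in $(0,u_1]$ and pays only where $g'=1-a$, so Theorem \ref{thm:ver} applies as before. \qed

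\subsection{Proof of Theorem \ref{thm:cases} and of Theorem \ref{thm:ubdd}, Part 3}\label{sec:pcases}

The statements for $\rb=\infty$ are immediate, so let $\rb<\infty$. For $r\ge\rb$, we have $m(r)=N_1$ and $v(r)=N_2$. Therefore
\begin{equation}\label{eq:factor}
\Phi(r)-d_j=-r\,Q_j(-1/r)=\tfrac12N_2\,r\,(\gamma_{j+}+1/r)(-1/r-\gamma_{j-}),\qquad r\ge\rb.
\end{equation}
So $A_{j+}(r)$ has the sign of $\Phi(r)-d_j$ for such $r$, and $\ell_j$ is defined on the interval $S_j:=\{r\ge\rb:\Phi(r)>d_j\}$. On this interval,
\begin{equation}\label{eq:ell}
\ell_j'(r)=\frac{1}{r^2(\gamma_{j+}+1/r)(-1/r-\gamma_{j-})}=\frac{r\,h'(r)}{\Phi(r)-d_j},
\end{equation}
which is the integrand of $\xi$ where the dividend rate is $d_j$.

Let $r,s\in S_3$. At $t=\ell_3(s)-\ell_3(r)$, the two terms of $E_3(t;r)$ are in the ratio $A_{3+}(s):A_{3-}(s)$, so $\partial_t\ln E_3=-1/s$ there. Multiplying by \eqref{eq:ell} and integrating in $s$ gives
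\begin{equation}\label{eq:EI}
E_3\big(\ell_3(s)-\ell_3(r);r\big)=e^{I(s)-I(r)},\qquad r,s\in S_3.
\end{equation}

\subsubsection*{Identifying the cases}

Condition \eqref{C1} says that $\Phi(\rb)\le\cb_1+\cb_2$, that is, $\rb\le r_2$. This gives (c). Under \eqref{C1}, equation \eqref{eq:factor} shows that $r_2=-1/\gamma_{4-}$ and that the first inequality in \eqref{C2} means $\rb>r_0$. When that inequality holds, \eqref{eq:EI} gives $K_{2+}=ae^{I(\rb)}$, so the second inequality means $I(\rb)\le I(r_1)$. Hence \eqref{C2} is equivalent to $\rb\ge r_1$. Applying $\xi$ gives the orderings in (a) and (b). In case (b), we also get $g'(w_0)=p(u_2)e^{I(\rb)}=K_{2+}$.

\subsubsection*{Deriving the closed forms}

The distances between thresholds follow by integrating \eqref{eq:ell}. With unbounded rates this gives $u_1-w_0=\ell_2(\infty)-\ell_2(\rb)$, which is the stated expression.

For $x\ge w_0$, the HJB equation reads
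\[
\tfrac12N_2g''+(N_1-d_j)g'-\delta g+(1-a)d_j=0,
\]
with $j=2$ where $x\le u_1$ and, for bounded rates, $j=3$ where $u_1\le x\le u_2$. For any $x$ and $x_0$ in one of these intervals,
\[
g(x)=g'(x_0)\,P_j\big(x-x_0;\rho(x_0)\big)+(1-a)d_j/\delta.
\]
Indeed, both sides solve the same linear equation and have the same first two derivatives at $x_0$, hence also the same value there. Taking $x_0=w_0$, $u_1$ or $u_2$ gives all the stated formulas. In case (a), the factor $g'(w_0)$ is found from $g'(u_1)=1-a$. \qed

\subsection{Recovering the Statements of BD}\label{sec:dictionary}

BD measure retention on the scale $y=\kappa_1r$. Their symbols correspond to ours through
\[
\widetilde M=\kappa_1\rb,\qquad M_0=\kappa_1r_2,\qquad G(\kappa_1r)=\int_0^r\frac{s\,h'(s)}{\Phi(s)}\,ds,\qquad H=\kappa_1\rho\ \text{ on }[u_1,u_2].
\]
In particular, $G^{-1}=\kappa_1\rho$ on $[0,u_1)$. With these substitutions, Theorem \ref{thm:ubdd} gives their Theorems 5.1 and 5.2. Theorem \ref{thm:bdd} and cases (a), (b), (c) give the value functions and strategies of their Theorems 4.2, 4.3, 4.4. It remains to check that the implicit equations in those three theorems single out our constants.

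\subsubsection*{Matching cases (b) and (c)}

BD define $M_0/\kappa_1$ as the number $r$ for which $-1/r$ is a root of $\frac12v(r)\gamma^2+(m(r)-d_4)\gamma-\delta$. This says $\Phi(r)=d_4$, whose only solution is $r_2$.

They determine $u_1$ by requiring that $H/\kappa_1$ solve \eqref{eq:ode} with $D=\cb_2$ on an interval $[u_1,x_*]$, that $u_1=G(H(u_1))$, and that
\[
\Big(\frac{H(x_*)}{\kappa_1},\ \int_{u_1}^{x_*}\frac{\kappa_1\,dy}{H(y)}\Big)=
\begin{cases}\big(\rb,\ \ln\frac{1-a}{K_{2+}}\big)&\text{in case (b), where }x_*=w_0,\\[2pt]
\big(r_2,\ \ln\frac{1-a}{a}\big)&\text{in case (c), where }x_*=u_2.\end{cases}
\]
Our $\rho$ meets these requirements. Conversely, any such $H/\kappa_1$ stays above the rest point $r_0$ of this locally Lipschitz equation, and so it increases. The substitution $s=H/\kappa_1$ turns the integral condition into $I(H(u_1)/\kappa_1)=\ln\frac{1-a}{a}$. Thus $H(u_1)=\kappa_1r_1$, which determines $u_1$, $H$ and $x_*$.

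\subsubsection*{Matching case (a)}

Assume \eqref{C1}, and abbreviate $\gamma_\pm:=\gamma_{3\pm}$. BD also express case (a) by the condition $\psi(\alpha_{LB}+)<0$, and they define $K_{3-}$ as the unique zero of $\psi$ in $(\alpha_{LB},\alpha_{UB}]$. Here
\begin{gather*}
\psi(z):=(1-a-\gamma_-z)e^{\gamma_+\zeta(z)}+\gamma_-z\,e^{\gamma_-\zeta(z)}-a,\\
\zeta(z):=\frac1{\gamma_+-\gamma_-}\ln\frac{\gamma_-z\,(\gamma_{4-}-\gamma_-)}{(1-a-\gamma_-z)(\gamma_+-\gamma_{4-})},\qquad
\alpha_{UB}:=\frac{(1-a)(\gamma_+-\gamma_{4-})}{\gamma_-(\gamma_+-\gamma_-)},\\
\alpha_{LB}:=\max\Big\{\frac{1-a}{\gamma_-},\ \frac{(1-a)\gamma_+}{\gamma_+-\gamma_-}\Big[\frac{N_1-\cb_2}{\delta}-\frac{N_2}{2\delta\rb}-\frac1{\gamma_+}\Big]\Big\}.
\end{gather*}
Make the increasing substitution $z=k(r):=(1-a)A_{3-}(r)/\gamma_-$. Then $1-a-\gamma_-z=(1-a)A_{3+}(r)$, and \eqref{eq:EI} gives
\[
\zeta(k(r))=\ell_3(r_2)-\ell_3(r),\qquad \psi(k(r))=(1-a)e^{-I(r)}-a,\qquad r\in S_3.
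\]
The last expression is strictly increasing on $(r_0,\infty)$ and vanishes at $r_1$.

Clearly $\alpha_{UB}=k(r_2)$. Since $1/\gamma_++1/\gamma_-=(N_1-\cb_2)/\delta$ and $\gamma_+\gamma_-=-2\delta/N_2$, the two entries in $\alpha_{LB}$ are $k(-1/\gamma_-)$ and $k(\rb)$. By \eqref{eq:factor}, $\alpha_{LB}=k(\inf S_3)=k(\max\{\rb,r_0\})$. Hence $\psi(\alpha_{LB}+)<0$ exactly when $\rb<r_1$, and the unique zero is then $K_{3-}=k(r_1)$.

The remaining constants of BD are
\[
K_{3+}=\frac{(1-a)A_{3+}(r_1)}{\gamma_{3+}},\qquad \alpha_{2\pm}=\frac{A_{2\pm}(\rb)}{\gamma_{2\pm}},\qquad K_1=g'(w_0),\qquad \alpha_3=P_3(0;r_1)+\frac{\cb_2}{\delta}=\frac{g(u_1)}{g'(u_1)}.
\]
Their formula for $u_2-u_1$ is $\zeta(K_{3-})$, which agrees with ours. Finally, at $t=u_1-w_0$ we have $P_2(t;\rb)=\alpha_3E_2(t;\rb)$, that is,
\[
\alpha_{2+}(1-\gamma_{2+}\alpha_3)\,e^{\gamma_{2+}t}=\alpha_{2-}(\gamma_{2-}\alpha_3-1)\,e^{\gamma_{2-}t}>0.
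\]
Taking logarithms gives their formula for $u_1-w_0$.

\section{Conclusion}\label{sec:concl}

In the two-line diffusion model with independent noises, cheap reinsurance and free transfers, the aggregate reserve is an explicit increasing function of the risk tolerance up to the last dividend threshold. Inverting this function solves the problem for bounded and for unbounded dividend rates. The value function depends on the claim distributions only through $h$. Because $h$ remains continuously differentiable when a line stops buying reinsurance, nothing has to be matched at that level.

Equal loadings are used in an essential way, since they let the risk tolerance start from zero. A more expensive reinsurer would change the condition at the origin, and we have not treated that case.

\appendix

\section{Proof of Theorem \ref{thm:ver}}\label{app:ver}

Let $x:=x_1+x_2$ and $\varepsilon>0$. We use the usual shift $g_\varepsilon:=g(\cdot+\varepsilon)$. On $[0,\infty)$, this function is nonnegative and $C^2$, has a bounded first derivative, and solves the same equation as $g$. Admissibility gives $X\ge0$ on $[0,\tau]$. Apply It\^o's formula on this interval to
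\[
e^{-\delta t}g_\varepsilon(X(t))+U(t).
\]
The stochastic integrals have bounded integrands, so they are martingales. With bounded rates, the drift is at most $e^{-\delta t}\big[\Hc(g_\varepsilon',g_\varepsilon'')+R(g_\varepsilon')-\delta g_\varepsilon\big]=0$. With unbounded rates, the drift before dividends is nonpositive by \eqref{eq:U}. Also $g_\varepsilon'\ge1-a\ge a$, so each dividend payment, continuous or lump-sum, lowers the first term by at least as much as it raises $U$. In both cases, $\E[U(t\wedge\tau)]\le g(x+\varepsilon)$. Letting $t\to\infty$ and $\varepsilon\downarrow0$ gives $J\le g(x)$.

Under (i)--(iii), $X$ stays positive, so the computation can be made with $\varepsilon=0$, and every inequality is an equality. Thus $e^{-\delta t}g(X(t))+U(t)$ is a local martingale starting at $g(x)$. For bounded localizing times $T_n\uparrow\infty$,
\[
g(x)=\E\big[e^{-\delta T_n}g(X(T_n))\big]+\E[U(T_n)].
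\]
The first term tends to zero because $g(X)$ is bounded. The second tends to $J$ by monotone convergence. \qed

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

We use two classical results on stochastic differential equations with nonanticipating, path-dependent coefficients. If the coefficients are bounded and continuous, a weak solution exists \citep[Chapter IV, Section 2]{IW}. Weak existence and pathwise uniqueness imply strong existence; this is the Yamada--Watanabe theorem \citep[Chapter IX, Section 1]{RY}. We also use Tanaka's formula, the occupation formula, and the right-continuity in $y$ of the local time $\Lambda_t^y$ of a continuous semimartingale \citep[Chapter VI]{RY}.

Put $b:=m(\rho)$, $s_i:=\sigma_i(\kappa_i\rho)$ and $q:=s_1^2+s_2^2\le N_2$, extended by zero to $(-\infty,0]$. These functions are bounded, nondecreasing and absolutely continuous. We have $\xi'\ge h'/\beta$ and, almost everywhere,
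\[
m'(r)=\sum_i\kappa_i^2\,\mathbb P(Y_i>\kappa_ir)\le2h'(r).
\]
Hence $b$ is $2\beta$-Lipschitz, and $s_i(x)\le\kappa_i\rho(x)=O(x)$ as $x\downarrow0$. The equation to be solved is
\[
X=Z-C,\qquad dZ=b(X)\,dt+s_1(X)\,dW_1+s_2(X)\,dW_2,\qquad Z(0)=x_1+x_2,
\]
where $dC=D(X)\,dt$ for bounded rates and $C(t)=\sup_{s\le t}(Z(s)-u_1)^+$ for unbounded rates.

\subsubsection*{Proving weak existence and positivity}

With unbounded rates, the coefficients are bounded continuous functionals of $Z$, so a weak solution exists. With bounded rates, solve the equation with $C=0$ and add the drift $-D$ by Girsanov's theorem. This is possible because $D$ vanishes below $u_1$ and $s_1\ge s_1(u_1)>0$ on $[u_1,\infty)$.

Any solution is continuous after time $0$. Before $X$ reaches zero, $\ln X$ has bounded drift and volatility, apart from the locally finite term $-dC/u_1$ in the barrier case. It cannot tend to $-\infty$ in finite time, so $X$ stays positive.

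\subsubsection*{Proving pathwise uniqueness}

We follow the local time proof, due to \citet{LG}, of the theorem of \citet{Nakao}. Let $X,\widetilde X$ be two solutions with the same noise and initial value. Stop both at the first time $T$ at which one of them is at most $\varepsilon>0$. Put $\Delta:=X-\widetilde X$ and $X^\lambda:=\widetilde X+\lambda\Delta$ for $\lambda\in[0,1]$. Since the $s_i$ are nonnegative and nondecreasing, before $T$ we have
\[
d\langle\Delta\rangle\le|q(X)-q(\widetilde X)|\,dt,\qquad d\langle X^\lambda\rangle\ge q(\varepsilon)\,dt.
\]
Applying the occupation formula to $\Delta$ and to $X^\lambda$ gives
\[
\E\int_0^\infty\frac{\Lambda_t^y(\Delta)}{y}\,dy
\le\int_0^1\E\int_0^{t\wedge T}q'(X^\lambda(s))\,ds\,d\lambda
\le\frac{N_2}{q(\varepsilon)}\sup_{\lambda,y}\E\big[\Lambda_t^y(X^\lambda)\big].
\]
The supremum is finite by Tanaka's formula, because the coefficients are bounded and the dividends up to time $t$ are integrable. Right-continuity in $y$ then forces $\Lambda_t^0(\Delta)=0$.

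On $\{\Delta>0\}$ we have $dC\ge d\widetilde C$. With bounded rates this holds because $D$ is nondecreasing, and with unbounded rates because $\widetilde X<u_1$ there. Tanaka's formula now gives $\E[\Delta^+(t)]\le2\beta\int_0^t\E[\Delta^+(s)]\,ds$. Gronwall's lemma and symmetry yield $\Delta=0$. Letting $\varepsilon\downarrow0$ proves pathwise uniqueness, and strong existence follows.

\subsubsection*{Constructing the transfers}

Fix a path and a bounded time interval. On it, $X\ge\eta$ for some $\eta>0$. After an equal split, one line must lose at least $\eta/2$ before the next transfer. Apart from transfers and the payment at time $0$, both reserves move along uniformly continuous paths. Hence only finitely many transfers occur in the interval. Each goes in one direction and leaves both reserves positive. The strategy is therefore admissible, and $\tau=\infty$. \qed

\end{document}
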